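\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\noindent{\large\bf OPTIMAL SEQUENTIAL PROCEDURES WITHOUT TRUNCATABILITY, AND AN EXACT CRITERION FOR TRUNCATABILITY}

\bigskip
{\small\noindent
We consider the minimization of an average sample number, computed under one prior, subject to a bound on the Bayesian risk computed under another. Novikov described the optimal stopping rules for problems he called truncatable. We describe them for all problems, find all solutions of the associated Bellman equation, and solve the conditional problem for every value of the bound. We prove that a problem is truncatable if and only if a series of likelihood ratios diverges almost surely on the event where the posterior risk does not tend to zero. For densities with a common support, this is also necessary for Novikov's description to hold at all observation costs. For regular i.i.d.\ models the divergence is decided by an explicit test on the two priors, the same for all such models.

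\smallskip\noindent{\sl Keywords:} sequential analysis, dependent observations, Bayes decision, optimal stopping, truncatability, Bellman equation, test of power one}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{\normalsize INTRODUCTION}

Suppose that we observe $X_1,X_2,\dots$ one at a time, and that their law $P_\theta$ is indexed by a parameter $\theta\in\Theta$. The first $n$ observations have a density $f_\theta^n$ with respect to the $n$th power $\mu^n$ of a $\sigma$-finite measure, jointly measurable in $\theta$ and the observations.

A sequential procedure $(\psi,\delta)$ consists of measurable functions $\psi_n\in[0,1]$ and $\delta_n\in\mathscr D$ of the first $n$ observations, $n\ge1$. On reaching stage $n$ we stop with probability $\psi_n$, and in that case take the decision $\delta_n$. Let $\tau_\psi\le\infty$ be the resulting stopping time, and put
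$$t_n=t_n^\psi=\prod_{i<n}(1-\psi_i),\qquad t_\infty=\lim_{n\to\infty}t_n .$$
Thus $P_\theta(\tau_\psi\ge n)=E_\theta t_n$. Non-randomized rules are identified with their stopping times.

Given a measurable loss $w(\theta,d)\ge0$ and two probability measures $\pi_1,\pi_2$ on $\Theta$, define
$$W(\psi,\delta)=\sum_{n\ge1}\int E_\theta\, t_n\psi_nw(\theta,\delta_n)\,d\pi_1(\theta),\qquad N(\psi)=\int E_\theta\tau_\psi\,d\pi_2(\theta).$$
The \emph{conditional problem} is to minimize $N(\psi)$ subject to $W(\psi,\delta)\le w_0$. Its Lagrangian form is to minimize $cN(\psi)+W(\psi,\delta)$, where $c>0$.

This is the setting of Novikov \cite{N}, which extends his work on hypothesis testing \cite{N1,N2}. He solves the problem with horizon $m$ by backward induction and lets $m\to\infty$. His main result \cite[Theorems 4 and 5]{N} says that the limit describes all optimal rules if the problem is \emph{truncatable}, that is, if the risk of every rule is the limit of the risks of its truncations. Two sufficient conditions for this are given in \cite[Corollary 1]{N}.

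The assumption excludes some familiar problems. Let the only decision be ``reject'', and let $w\equiv1$. Then $W$ is the probability of ever rejecting under $\pi_1$, and we are looking for an optimal test of power one (see \cite{Robbins,Pollak,Lerche}). Every truncated rule has $W=1$, so the truncated problems all have the value $1+c$. But for two distinct simple hypotheses and i.i.d.\ observations, one-sided probability ratio tests have a risk tending to $0$ with $c$.

Our aim is to remove the assumption of truncatability and to determine exactly when it holds.

In Section 2 we compute the error caused by truncation. In Section 3 we find all solutions of the Bellman equation, characterize the optimal rules of an arbitrary problem, and solve the conditional problem (Theorems \ref{t1}--\ref{t3}). Section 4 contains the criterion for truncatability and shows that it marks the limit of validity of Novikov's description (Theorem \ref{t4}). In Section 5 we make the criterion explicit for i.i.d.\ observations (Theorems \ref{t5} and \ref{t6}). For example, in a regular model with losses bounded away from zero, with $\pi_2$ uniform and $\pi_1$ spread over a submanifold, the problem is truncatable if and only if the codimension is at most two.

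\section{\normalsize THE STOPPING PROBLEM AND ITS TRUNCATIONS}

We keep the standing assumptions of \cite{N}. For each $n$ there is a Bayes decision function $\delta_n^B$, meaning that for every decision function $\delta_n$
\begin{equation}\label{bayes}
\int w(\theta,\delta_n)f_\theta^n\,d\pi_1\ \ge\ l_n:=\int w(\theta,\delta_n^B)f_\theta^n\,d\pi_1\qquad\mu^n\text{-a.e.},
\end{equation}
and $\int l_1\,d\mu<\infty$. By Fubini's theorem,
\begin{equation}\label{W}
W(\psi,\delta)\ge W(\psi):=W(\psi,\delta^B)=\sum_{n\ge1}\int t_n\psi_nl_n\,d\mu^n .
\end{equation}
If $W(\psi)<\infty$, equality holds exactly when (\ref{bayes}) is an equality a.e.\ on $\{t_n\psi_n>0\}$ for all $n$.

Put $f^n=\int f_\theta^n\,d\pi_2$ and $g^n=\int f_\theta^n\,d\pi_1$. Then $N(\psi)=1+\sum_{n\ge1}\int t_{n+1}f^n\,d\mu^n$, so the function to be minimized is
\begin{equation}\label{R}
R(\psi)=cN(\psi)+W(\psi)=c+\sum_{n\ge1}\int(ct_{n+1}f^n+t_n\psi_nl_n)\,d\mu^n .
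\end{equation}
Let $\psi^m=(\psi_1,\dots,\psi_{m-1},1,1,\dots)$. The problem is truncatable if $R(\psi^m)\to R(\psi)$ for every $\psi$.

The symbols $P$, $E$ and ``a.s.'' refer to the joint law of $\theta$ and the observations when $\theta$ has distribution $\pi_1$. We write $P^{\pi_2}=\int P_\theta\,d\pi_2$. Let $\F_n=\sigma(X_1,\dots,X_n)$ and $\F_\infty=\sigma(X_1,X_2,\dots)$. Define
$$r_n=\frac{l_n}{g^n},\qquad Z_n=\frac{f^n}{g^n},\qquad \Gamma=\Big\{\sum_{n\ge1}Z_n<\infty\Big\},$$
with $r_n=0$ and $Z_n=\infty$ where $g^n=0$. Note that $l_n=0$ there.

\begin{lemma}\label{l1}
The posterior risk $r_n$ is a supermartingale dominated by a uniformly integrable martingale. It converges a.s.\ and in $L^1$ to a limit $r_\infty$, and for every $\psi$
\begin{equation}\label{trunc}
\lim_{m\to\infty}R(\psi^m)=R(\psi)+Et_\infty r_\infty .
\end{equation}
\end{lemma}

\begin{proof}
We have $r_n=E(w(\theta,\delta_n^B)\mid\F_n)$. By (\ref{bayes}), $r_n\le E(w(\theta,\delta_i^B)\mid\F_n)$ for $i\le n$. The choice $i=1$ gives the domination, and $i=n-1$ gives the supermartingale property. Finally, $R(\psi^m)$ is obtained from (\ref{R}) by keeping the terms with $n<m$ and adding $Et_mr_m$, which tends to $Et_\infty r_\infty$.
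\end{proof}

The next lemma shows that $\Gamma$ is the event on which a rule with finite $N$ can afford never to stop. Put
$$\sigma_K=\inf\{n:Z_1+\dots+Z_n>K\},\qquad h_*=r_\infty I_{\Gamma^c},\qquad w_*=Eh_* .$$
The events $\{\sigma_K=\infty\}$ increase to $\Gamma$ as $K\to\infty$.

\begin{lemma}\label{l2}
{\rm(a)} If $N(\psi)<\infty$, then $t_\infty=0$ a.s.\ outside $\Gamma$.

{\rm(b)} $N(\sigma_K)\le1+K$.

{\rm(c)} $\inf\{W(\psi):N(\psi)<\infty\}=w_*$.

{\rm(d)} $\Gamma=\{\sum_{j\ge0}2^jZ_{2^j}<\infty\}$ a.s.
\end{lemma}

\begin{proof}
We have
$$N(\psi)-1\ge E\sum_nt_{n+1}Z_n\ge E\,t_\infty\sum_nZ_n,$$
which proves (a). The first inequality is an equality if $t_{n+1}=0$ on $\{g^n=0\}$ for all $n$. This is so for $\sigma_K$, and $\sum_{n<\sigma_K}Z_n\le K$, which proves (b).

If $N(\psi)<\infty$, then $t_\infty h_*=0$ a.s.\ by (a). Since $\sum t_n\psi_n=1-t_\infty$,
\begin{equation}\label{excess}
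W(\psi)-w_*=\sum_{n\ge1}E\,t_n\psi_n\big(r_n-E(h_*\mid\F_n)\big).
\end{equation}
Each term is non-negative, because $r_n\ge E(r_\infty\mid\F_n)$. On the other hand, $\sigma_K\to\infty$ a.s., so $r_{\sigma_K}I_{\{\sigma_K<\infty\}}\to h_*$ a.s. These variables are uniformly integrable by Lemma \ref{l1}. Hence $W(\sigma_K)\to w_*$, which proves (c).

For (d), first note that
$$E\,I_{\{\sigma_K=\infty\}}\sum_j2^jZ_{2^j}\le\sum_j2^jP^{\pi_2}(\sigma_K>2^j)\le2N(\sigma_K)<\infty .$$
So the dyadic series converges a.s.\ on $\Gamma$. Conversely, let $\sigma$ be the first $2^j$ with $\sum_{i\le j}2^iZ_{2^i}>K$. Then
$$N(\sigma)=1+E\sum_j2^jZ_{2^j}I_{\{\sigma>2^j\}}\le1+K .$$
By (a), $\{\sigma=\infty\}\subset\Gamma$ a.s. Now let $K\to\infty$.
\end{proof}

\section{\normalsize OPTIMAL STOPPING RULES IN THE GENERAL CASE}

By a \emph{solution} of the Bellman equation we mean a sequence of measurable functions $V_n(x_1,\dots,x_n)\ge0$ such that, $\mu^n$-a.e.\ for all $n\ge1$,
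\begin{equation}\label{B}
V_n=\min\{l_n,Q_n\},\qquad\text{where}\quad Q_n=cf^n+\int V_{n+1}\,d\mu(x_{n+1}).
\end{equation}
We also put $Q_0=c+\int V_1\,d\mu$. Functions that agree almost everywhere are identified.

Run (\ref{B}) backwards from stage $m$ and let $m\to\infty$. If we start from $V_m=l_m$, the results decrease to a solution $\overline V$, which is the one used in \cite{N}. If we start from $V_m=0$, they increase to a solution $\underline V$. By induction, every solution lies between $\underline V$ and $\overline V$. We denote the corresponding functions $Q_n$ by $\underline Q_n$ and $\overline Q_n$.

We say that $\psi$ \emph{follows} a solution $V$ if
\begin{equation}\label{follow}
I_{\{l_n<Q_n\}}\le\psi_n\le I_{\{l_n\le Q_n\}}\qquad\mu^n\text{-a.e. on }\{t_n>0\},\quad n\ge1 .
\end{equation}
The following theorem lists all solutions and identifies what each of them optimizes.

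\begin{theorem}\label{t1}
Let $c>0$.

{\rm(i)} For every solution $V$, the ratio $V_n/g^n$ converges a.s.\ and in $L^1$ to a limit $h$. The map $V\mapsto h$ is an order-preserving bijection from the set of solutions onto the set of $\F_\infty$-measurable variables satisfying
\begin{equation}\label{h}
r_\infty I_{\Gamma^c}\le h\le r_\infty\quad\text{a.s.}
\end{equation}
In particular, $\underline V$ corresponds to $h_*$ and $\overline V$ to $r_\infty$.

{\rm(ii)} If $V$ corresponds to $h$, the minimum of $R(\psi)+Et_\infty h$ over all stopping rules equals $Q_0$. A rule attains it if and only if it follows $V$.
\end{theorem}

\begin{proof}
(i) A solution vanishes a.e.\ on $\{g^n=0\}$. In terms of $v_n=V_n/g^n$, equation (\ref{B}) is therefore equivalent to
\begin{equation}\label{b}
v_n=\min\{r_n,\ cZ_n+E(v_{n+1}\mid\F_n)\}\quad\text{a.s.}
\end{equation}

\emph{The limit.} We have $r_n\ge E(r_{n+1}\mid\F_n)\ge E(v_{n+1}\mid\F_n)$. So (\ref{b}) shows that $v_n$ is a supermartingale with $0\le v_n\le r_n$. It converges a.s.\ and in $L^1$ to some $h$ with $0\le h\le r_\infty$. The non-negative variables $v_n-E(v_{n+1}\mid\F_n)$ have an integrable sum, and the $n$th of them equals $cZ_n$ when $v_n<r_n$. On $\{h<r_\infty\}$ this happens for all large $n$. Hence $\{h<r_\infty\}\subset\Gamma$ a.s., which gives (\ref{h}).

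\emph{Uniqueness.} For two solutions, (\ref{b}) gives $(v_n-v_n')^+\le E((v_{n+1}-v_{n+1}')^+\mid\F_n)$. Iterating and passing to the limit, we get
$$(v_n-v_n')^+\le E((h-h')^+\mid\F_n).$$
Thus $h\le h'$ implies $V\le V'$. The converse implication is obvious.

\emph{Existence.} Let $h$ satisfy (\ref{h}). Put $v_m^m=E(h\mid\F_m)$, and define $v_n^m$ for $n<m$ by (\ref{b}). Since $r_m\ge E(h\mid\F_m)$, we have $v_m^{m+1}\ge v_m^m$. So $v_n^m$ increases with $m$ to a solution $v_n$ of (\ref{b}), and $E(h\mid\F_n)\le v_n\le r_n$. Consequently $h\le\lim v_n\le r_\infty$. It remains to prove that $\lim v_n\le h$ on $\Gamma$.

Let $\sigma=\sigma_K$, and consider the integrable variable
$$Y=h+c\sum_{i<\sigma}Z_i+r_\sigma I_{\{\sigma<\infty\}} .$$
We claim that for $n\le m$
$$v_n^m+c\sum_{i<n}Z_i\le E(Y\mid\F_n)\quad\text{on }\{\sigma\ge n\}.$$
For $n=m$ this is clear. For $n<m$ it holds on $\{\sigma=n\}$ because $v_n^m\le r_n$. On $\{\sigma>n\}$ it follows from $v_n^m\le cZ_n+E(v_{n+1}^m\mid\F_n)$ and the claim for $n+1$. Letting $m\to\infty$ and then $n\to\infty$, we obtain $\lim v_n\le h$ on $\{\sigma_K=\infty\}$. These events exhaust $\Gamma$.

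(ii) Put
$$\Delta_n=\int t_n\big[\psi_n(l_n-V_n)+(1-\psi_n)(Q_n-V_n)\big]\,d\mu^n\ge0 .$$
All $\Delta_n$ vanish if and only if $\psi$ follows $V$. By the definition of $Q_n$,
$$\Delta_n=\int(ct_{n+1}f^n+t_n\psi_nl_n)\,d\mu^n+Et_{n+1}v_{n+1}-Et_nv_n,$$
and all terms here are finite. Summing over $n$ and using $Et_nv_n\to Et_\infty h$, we get
$$R(\psi)+Et_\infty h=Q_0+\sum_{n\ge1}\Delta_n .$$
This proves (ii), since the rule $\psi_n=I_{\{l_n\le Q_n\}}$ follows $V$.
\end{proof}

We can now characterize the optimal rules without assuming truncatability.

\begin{theorem}\label{t2}
In every problem, $\min_\psi R(\psi)=\underline Q_0$. A stopping rule is optimal if and only if
$$I_{\{l_n<\underline Q_n\}}\le\psi_n\le I_{\{l_n\le\underline Q_n\}}\qquad\mu^n\text{-a.e. on }\{t_n>0\},\quad n\ge1 .$$
\end{theorem}

\begin{proof}
By Lemma \ref{l2}(a), either $R(\psi)=\infty$ or $Et_\infty h_*=0$. In both cases $R(\psi)+Et_\infty h_*=R(\psi)$. Apply Theorem \ref{t1} with $h=h_*$.
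\end{proof}

\begin{remark}
The principle behind Theorem \ref{t2}, that with non-negative costs the value is the smallest solution of the Bellman equation, is classical \cite{Strauch}. So are the verification argument and the idea of recognizing a solution by its behavior at infinity \cite{CRS,Shiryaev}. Multiple solutions in other undiscounted problems are studied in \cite{Bertsekas,JS}, while \cite{PSY} treats undiscounted stopping under an assumption that forces termination. The additional information in Theorem \ref{t1} is the exact range (\ref{h}) of the limits.
\end{remark}

\begin{remark}
One may prefer to admit only rules with $P(\tau_\psi<\infty)=1$. By (\ref{trunc}) and Theorem \ref{t1} with $h=r_\infty$, the infimum of $R$ over these rules is $\overline Q_0$. It is attained if and only if $\inf\{n:l_n\le\overline Q_n\}$ is a.s.\ finite.
\end{remark}

We turn to the conditional problem. In \cite{N} it is solved for truncatable problems, provided that a multiplier matching the bound can be found. Put $w^*=\int_{\{f^1>0\}}l_1\,d\mu$. The rule that stops at stage $1$ if $f^1>0$, and otherwise never stops, has $N=1$ and $W=w^*$. It solves the problem when $w_0\ge w^*$. When $w_0<w_*$, Lemma \ref{l2}(c) shows that no procedure with finite $N$ meets the bound. The next theorem covers the remaining values.

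\begin{theorem}\label{t3}
{\rm(i)} If $w_*<w_0<w^*$, the conditional problem has a solution with finite $N$. There is a $c>0$ such that $(\psi,\delta)$ is a solution if and only if $W(\psi,\delta)=w_0$, the rule $\psi$ follows $\underline V$, and (\ref{bayes}) is an equality a.e.\ on $\{t_n\psi_n>0\}$ for all $n$.

{\rm(ii)} If $w_0=w_*$ and some procedure with finite $N$ meets the bound, then $(\tau_*,\delta^B)$ is a solution, where $\tau_*=\inf\{n:l_n=g^nE(h_*\mid\F_n)\}$.
\end{theorem}

\begin{proof}
(i) The backward recursion preserves monotonicity and concavity in $c$, so $\underline Q_n$ is non-decreasing and concave in $c$. It is at most $cf^n+\int l_{n+1}\,d\mu(x_{n+1})$. Hence it is finite and continuous in $c>0$ outside a null set that does not depend on $c$. The number $\underline Q_0(c)$ is continuous in $c$ as well.

By Theorem \ref{t2}, the stopping times
$$\tau_c^-=\inf\{n:l_n\le\underline Q_n\}\ \le\ \tau_c^+=\inf\{n:l_n<\underline Q_n\}$$
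are both optimal. Thus $W(\tau_c^\pm)=\underline Q_0(c)-cN(\tau_c^\pm)$, and $W(\tau_c^+)\le W(\tau_c^-)$. By continuity, $\tau_{c'}^+\downarrow\tau_c^+$ as $c'\uparrow c$, and $\tau_{c'}^-\uparrow\tau_c^-$ as $c'\downarrow c$, $P^{\pi_2}$-a.s. Monotone convergence, applied to $N$, shows that $W(\tau_c^+)$ is left-continuous and $W(\tau_c^-)$ is right-continuous in $c$.

As $c\to0$, we have $W(\tau_c^+)\le\underline Q_0(c)\to w_*$ by Lemma \ref{l2}(c). As $c\to\infty$, we have $W(\tau_c^+)\ge\int_{\{l_1<cf^1\}}l_1\,d\mu\to w^*$. So $c=\sup\{c':W(\tau_{c'}^+)\le w_0\}$ is positive and finite, and the one-sided continuity gives
$$W(\tau_c^+)\le w_0\le W(\tau_c^-).$$
For $p\in[0,1]$, put $t_n=pI_{\{\tau_c^+\ge n\}}+(1-p)I_{\{\tau_c^-\ge n\}}$ and $\psi_n^*=1-t_{n+1}/t_n$, with $\psi_n^*=1$ where $t_n=0$. Both $N(\psi^*)$ and $W(\psi^*)$ are affine in $p$. Hence $R(\psi^*)=\underline Q_0$, and we can choose $p$ so that $W(\psi^*)=w_0$. Every procedure meeting the bound satisfies
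$$cN(\psi)+w_0\ge cN(\psi)+W(\psi,\delta)\ge R(\psi)\ge\underline Q_0=cN(\psi^*)+w_0 .$$
So $(\psi^*,\delta^B)$ is a solution, and the solutions are the procedures for which all three inequalities are equalities. By (\ref{W}) and Theorem \ref{t2}, these are the stated conditions.

(ii) Let $(\psi,\delta)$ meet the bound, with $N(\psi)<\infty$. By (\ref{excess}), $t_n\psi_n=0$ $\mu^n$-a.e.\ on $\{l_n\ne g^nE(h_*\mid\F_n)\}$. Hence $N(\tau_*)\le N(\psi)<\infty$. Now (\ref{excess}) applies to $\tau_*$ and gives $W(\tau_*)=w_*$.
\end{proof}

\begin{remark}
For separate bounds on disjoint sets $\Theta_i$, apply Theorem \ref{t2} with $c=1$ to the loss $\sum_i\lambda_iw(\theta,d)I_{\Theta_i}(\theta)$. Together with the Lagrange argument of \cite[Theorem 1]{N}, this gives the conclusions of \cite[Remark 8]{N} for all problems, with $\underline V$ in place of $\overline V$. For tests of two simple hypotheses under Markov assumptions, the multipliers are determined in \cite{FZ}.
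\end{remark}

\section{\normalsize TRUNCATABLE PROBLEMS}

In this section we determine when $\overline V$ may be used instead of $\underline V$.

\begin{theorem}\label{t4}
In every problem,
\begin{equation}\label{gap}
\sup_{c>0}\,(\overline Q_0-\underline Q_0)=\lim_{c\to0}\,(\overline Q_0-\underline Q_0)=E\,r_\infty I_\Gamma .
\end{equation}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\sum_nf^n/g^n=\infty$ a.s.\ on the event $\{r_\infty>0\}$.
\item[\rm(b)] The problem is truncatable for some, or equivalently for all, $c>0$.
\item[\rm(c)] Equation (\ref{B}) has only one solution for some, or equivalently for all, $c>0$.
\item[\rm(d)] $\overline Q_0=\min_\psi R(\psi)$ for all $c>0$.
\end{itemize}
If $Z_1>0$ a.s., they are also equivalent to
\begin{itemize}
\item[\rm(e)] For every $c>0$, at least one rule following $\overline V$ minimizes $R$.
\end{itemize}
\end{theorem}

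\begin{proof}
Put $\gamma=Er_\infty I_\Gamma$, so that (a) means $\gamma=0$. By Theorems \ref{t1} and \ref{t2},
\begin{equation}\label{two}
\underline Q_0=\min_\psi[cN(\psi)+W(\psi)],\qquad \overline Q_0=\min_\psi[cN(\psi)+W(\psi)+Et_\infty r_\infty].
\end{equation}
Lemma \ref{l2}(a) gives $Et_\infty r_\infty\le\gamma$ when $N(\psi)<\infty$. Hence $0\le\overline Q_0-\underline Q_0\le\gamma$. Since $W(\psi)\ge E(1-t_\infty)r_\infty$, we have $Er_\infty\le\overline Q_0\le cm+Er_m$ for all $m$. So $\overline Q_0\to Er_\infty$ as $c\to0$, while $\underline Q_0\to w_*=Er_\infty-\gamma$. This proves (\ref{gap}) and the equivalence of (a) and (d).

The equivalence of (a) and (c) follows from (\ref{h}). If $\gamma=0$, then (\ref{trunc}) and Lemma \ref{l2}(a) give (b). Conversely, $R(\sigma_K)<\infty$, so (b) and (\ref{trunc}) give $Er_\infty I_{\{\sigma_K=\infty\}}=0$ for all $K$. Hence $\gamma=0$.

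By Theorem \ref{t2}, (c) implies (e). Now assume (e) and $Z_1>0$ a.s. For each $c$, some rule $\psi$ attains both minima in (\ref{two}). Then $N(\psi)$ is a supergradient at $c$ of both concave functions $\underline Q_0(\cdot)$ and $\overline Q_0(\cdot)$. These functions are locally Lipschitz and have the same derivative almost everywhere, so their difference is constant. But $\min\{l_1,cf^1\}\le\underline V_1\le\overline V_1\le l_1$, so
$$0\le\overline Q_0-\underline Q_0\le E(r_1-cZ_1)^+\to0\quad\text{as }c\to\infty .$$
The constant is therefore zero, which is (d).
\end{proof}

\begin{remark}
The two sufficient conditions of \cite[Corollary 1]{N} are extreme cases of (a). One of them says that $r_\infty=0$ a.s. By Lemma \ref{l2}, the other says that $P(\Gamma)=0$ and that the loss is bounded; we see that boundedness is not needed. If (a) fails and the densities have a common support, then there is a cost $c$ for which \emph{none} of the rules described in \cite[Theorem 5]{N} is optimal.
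\end{remark}

\section{\normalsize TRUNCATABLE PROBLEMS FOR I.I.D. OBSERVATIONS}

From now on $f_\theta^n=\prod_{i\le n}f_\theta(x_i)$. We first replace the random series in Theorem \ref{t4} by a numerical one, with no restriction on the family $f_\theta$. Put
$$\Theta_+=\{\theta:P_\theta(r_\infty>0)>0\},\qquad \Theta_\Gamma=\{\theta:P_\theta(\Gamma)>0\},$$
$$J(\theta)=\sum_{j\ge0}E_\theta\min\{1,2^jZ_{2^j}\}.$$

\begin{theorem}\label{t5}
For $\pi_1$-almost every $\theta$, we have $P_\theta(\Gamma)=1$ if $J(\theta)<\infty$, and $P_\theta(\Gamma)=0$ otherwise. The problem is truncatable if and only if $J=\infty$ $\pi_1$-a.e.\ on $\Theta_+$, that is, if and only if $\pi_1(\Theta_+\cap\Theta_\Gamma)=0$.
\end{theorem}

\begin{proof}
Fix $\theta$. Put $Y_j=\min\{1,2^jZ_{2^j}\}$ and $e_j=E_\theta Y_j$, so that $\operatorname{Var}_\theta Y_j\le e_j$. If $\sum e_j<\infty$, then $\sum Y_j<\infty$ $P_\theta$-a.s.

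For $i\le j$, split the first $2^j$ observations into $2^{j-i}$ blocks of length $2^i$. Let $\bar Y$ be the mean of the independent copies of $Y_i$ computed from these blocks. Since $Y_j$ is symmetric in its arguments,
$$\operatorname{Cov}_\theta(Y_i,Y_j)=\operatorname{Cov}_\theta(\bar Y,Y_j)\le2^{(i-j)/2}\sqrt{e_ie_j}.$$
It follows that $\operatorname{Var}_\theta\sum_{j\le m}Y_j\le6\sum_{j\le m}e_j$. If $\sum e_j=\infty$, Chebyshev's inequality now gives $\sum Y_j=\infty$ $P_\theta$-a.s. Lemma \ref{l2}(d) proves the first assertion, and Theorem \ref{t4} gives the second.
\end{proof}

The covariance bound above is a form of Hoeffding's variance bound for $U$-statistics \cite{Hoeffding}.

\begin{remark}
The loss enters the criterion only through $\Theta_+$. If $w$ is bounded away from zero, then $\pi_1(\Theta_+)=1$. Suppose instead that $\theta$ can be estimated consistently, $\mathscr D$ is countable, and each $w(\cdot,d)$ is $\pi_1$-integrable. Letting $n\to\infty$ in
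$$E(\inf\nolimits_{d'}w(\theta,d')\mid\F_n)\le r_n\le E(w(\theta,d)\mid\F_n)$$
shows that $\Theta_+=\{\theta:\inf_dw(\theta,d)>0\}$ up to a $\pi_1$-null set.
\end{remark}

We next find $\Theta_\Gamma$ for regular families. Let $\Theta$ be a bounded Borel subset of $\mathbb R^k$, with the unit of length chosen so that its diameter is less than $1$. We call the family \emph{regular} if the densities have a common support and, for some $\kappa,b>0$ and $p>1$,
\begin{equation}\label{reg}
\int\sqrt{f_uf_\theta}\,d\mu\le e^{-\kappa|u-\theta|^2},\qquad \int f_u^pf_\theta^{1-p}\,d\mu\le e^{(p-1)b|u-\theta|^2}
\end{equation}
for all $u,\theta\in\Theta$. By Taylor's formula for the cumulant function, this holds for every minimal exponential family on a compact subset of the interior of its natural parameter space.

Below, $C$ denotes finite constants that may change from line to line. We need two standard consequences of (\ref{reg}). With $q=p/(p-1)$, H\"older's inequality gives
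\begin{equation}\label{com}
P_u(G)^q\le e^{bn|u-\theta|^2}P_\theta(G),\qquad G\in\F_n .
\end{equation}
Also (compare \cite{LeCam}), there are estimators $\hat\theta_n$ and a constant $\kappa_0>0$ such that
\begin{equation}\label{est}
P_\theta(|\hat\theta_n-\theta|\ge s)\le Ce^{-\kappa_0ns^2}\quad\text{for all }\theta,\ n\text{ and }s\ge0 .
\end{equation}
Indeed, let $\hat\theta_n$ maximize the likelihood over a maximal $n^{-1/2}$-separated subset of $\Theta$. For points $z,z'$ of this set, the first inequality in (\ref{reg}) gives $P_z(\hat\theta_n=z')\le e^{-\kappa n|z-z'|^2}$. Since $\sum_{z'}e^{-\kappa n|z-z'|^2/2}\le C$, we get (\ref{est}) at these points. Any other $\theta$ is within $n^{-1/2}$ of one of them, and (\ref{com}) gives (\ref{est}) with other constants.

For integer $j$, let $B_j(\theta)=\{u\in\Theta:|u-\theta|<2^{-j}\}$. Thus $B_j(\theta)=\Theta$ for $j\le0$. Call a Borel set $A\subset\Theta$ \emph{thin} if there is a $\pi_2$-integrable Borel function $T:\Theta\to[1,\infty]$ such that
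\begin{equation}\label{thin}
M:=\sup_{\theta\in A}\sum_{j\ge0}e^{-L_j(\theta)}<\infty,\qquad\text{where}\quad L_j(\theta)=4^{-j}\inf_{u\in B_j(\theta)}T(u).
\end{equation}
The functions $L_j$ are upper semicontinuous, hence measurable. The definition does not involve the densities $f_\theta$.

For non-empty $A$, condition (\ref{thin}) implies that for some $\eta>0$
\begin{equation}\label{eta}
T(u)\dist(u,A)^2\ge\eta\quad\text{whenever }T(u)<\infty .
\end{equation}
To see this, choose $i\ge0$ with $T(u)\le4^i<4T(u)$, and let $m=\lceil eM\rceil$. If $|u-\theta|<2^{-i-m}$ for some $\theta\in A$, then $L_j(\theta)\le1$ for $i\le j\le i+m$, which contradicts (\ref{thin}). So we may take $\eta=4^{-m-1}$.

\begin{lemma}\label{l3}
For a regular family, a non-empty Borel set $A$ is thin if and only if there is a non-randomized stopping time $\tau$ with $N(\tau)<\infty$ and $\inf_{\theta\in A}P_\theta(\tau=\infty)>0$.
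\end{lemma}

\begin{proof}
Let $\tau$ be such a stopping time, and let $\varepsilon$ be the infimum. Put $\zeta=\varepsilon^qe^{-b}/2$ and $T(u)=(b+1)E_u\tau/\zeta$. This function is $\pi_2$-integrable.

Take $\theta\in A$, $j\ge0$ and $u\in B_j(\theta)$ with $T(u)<\infty$. By (\ref{com}) with $u$ and $\theta$ interchanged, $P_u(\tau>4^j)\ge2\zeta$. For $n=\lfloor E_u\tau/\zeta\rfloor$, Markov's inequality gives $P_u(\tau>n)\le\zeta$. Hence $P_u(4^j<\tau\le n)\ge\zeta$. Using (\ref{com}) again, and then $1/x\ge e^{-x}$, we obtain
$$E_\theta\frac{4^j}{\tau}I_{\{\tau>4^j\}}\ge\frac{4^j}{n}\,\zeta^qe^{-bn4^{-j}}\ge\zeta^qe^{-4^{-j}T(u)} .$$
Take the supremum over $u$ and sum over $j$. Since $\sum_j4^j\tau^{-1}I_{\{\tau>4^j\}}\le4/3$, we get (\ref{thin}).

Conversely, assume (\ref{thin}). For $i\ge0$ put $D_i=\{T\le4^i\}$ and $n_i=H4^i$, where $H$ is a large integer. We ignore the indices for which $D_i$ is empty. Let $\tau$ be the first $n_i$ such that
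$$\dist(\hat\theta_{n_i},D_i)\le\dist(\hat\theta_{n_i},A).$$

Fix $\theta\in A$ and put $y_i=4^i\dist(\theta,D_i)^2$. By (\ref{eta}), $y_i\ge\eta$. Stopping at $n_i$ implies $\dist(\theta,D_i)\le2|\hat\theta_{n_i}-\theta|$, so (\ref{est}) gives
\begin{equation}\label{false}
P_\theta(\tau<\infty)\le C\sum_ie^{-\kappa_0Hy_i/4}.
\end{equation}
For each $i$, choose $j\ge0$ with $2^{-j-1}\le\dist(\theta,D_i)<2^{-j}$. Then $L_j(\theta)\le4^{i-j}$ and $\eta<4^{i-j}\le4y_i$. Hence $e^{-8y_i}\le e^{-L_j(\theta)}e^{-4^{i-j}}$. Grouping the indices $i$ according to $j$, we get
$$\sum_ie^{-8y_i}\le M\sum_{m\in\mathbb Z:\ 4^m>\eta}e^{-4^m}<\infty .$$
Since $y_i\ge\eta$, we can fix $H$ so large that the right-hand side of (\ref{false}) is at most $1/2$ for all $\theta\in A$.

Now let $u\in D_i$. The event $\tau>n_i$ implies $\dist(u,A)\le2|\hat\theta_{n_i}-u|$. By (\ref{est}) and (\ref{eta}),
$$P_u(\tau>n_i)\le C\exp\big(-\kappa_0H\eta\,4^{i-1}/T(u)\big).$$
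If $i_0$ is the least $i$ with $u\in D_i$, it follows that
$$E_u\tau\le n_{i_0}+\sum_{i\ge i_0}n_{i+1}P_u(\tau>n_i)\le CT(u).$$
Therefore $N(\tau)<\infty$.
\end{proof}

Let $\varphi_j$ be the centered normal density on $\mathbb R^k$ with covariance $2^{-j}$ times the identity matrix. Call $\theta$ a \emph{doubling point} of $\pi_1$ if $\pi_1(B_{j-1}(\theta))\le C_\theta\,\pi_1(B_j(\theta))$ for some finite $C_\theta$ and all $j$. Put
$$a_j(\theta)=4^j\,\frac{\pi_2(B_j(\theta))}{\pi_1(B_j(\theta))},\qquad \Phi(a)=a\log(e+1/a),\quad\Phi(0)=0 .$$

\begin{theorem}\label{t6}
Let the family be regular, and let $\pi_1,\pi_2$ be arbitrary.

{\rm(i)} The problem is truncatable if and only if, for $\pi_1$-almost every $\theta\in\Theta_+$,
\begin{equation}\label{gauss}
\sum_{j\ge0}\int_{\mathbb R^k}\min\Big\{1,\ 2^j\,\frac{(\varphi_j*\pi_2)(x)}{(\varphi_j*\pi_1)(x)}\Big\}\varphi_j(x-\theta)\,dx=\infty .
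\end{equation}

{\rm(ii)} At $\pi_1$-almost every doubling point of $\pi_1$, condition (\ref{gauss}) is equivalent to
\begin{equation}\label{ball}
\sum_{j\ge0}\Phi(a_j(\theta))=\infty .
\end{equation}
\end{theorem}

\begin{proof}
(i) The set $\Theta_\Gamma$ is the union of the sets $\{\theta:P_\theta(\sigma_K=\infty)\ge1/K\}$, $K=1,2,\dots$. These are thin by Lemmas \ref{l2}(b) and \ref{l3}. Conversely, by Lemmas \ref{l3} and \ref{l2}(a), every thin set lies in $\Theta_\Gamma$ up to a $\pi_1$-null set.

Since thinness does not depend on the family, all regular families on $\Theta$ have the same $\Theta_\Gamma$ up to $\pi_1$-null sets. One such family is the normal one with mean $\theta$ and identity covariance. For it, $J(\theta)$ is the series in (\ref{gauss}). Theorem \ref{t5} now proves (i).

(ii) We must show that almost every doubling point belongs to $\Theta_\Gamma$ if and only if the series in (\ref{ball}) converges there. The function $\Phi$ is increasing and satisfies $\Phi(a)\ge a$ and $\Phi(Ca)\le C\Phi(a)$ for $C\ge1$. Moreover,
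\begin{equation}\label{phi}
\Phi(a)\le a(2+L)+e^{-L}\quad\text{for all }L\ge0,
\end{equation}
because $e+1/a\le(e+e^L)(1+e^{-L}/a)$.

The doubling points form a countable union of Borel sets on which $C_\theta$ can be taken constant. Let $A_0$ be any Borel set with this property. By the density theorem for finite Borel measures on $\mathbb R^k$ \cite[Corollary 2.14]{Mattila}, $\pi_1(A_0\cap B_j(\theta))/\pi_1(B_j(\theta))\to1$ for $\pi_1$-a.e.\ $\theta\in A_0$. So, up to a null set, $A_0$ is a countable union of non-empty Borel sets $A$, each satisfying
\begin{equation}\label{doub}
\pi_1(B_{j-1}(z))\le C\pi_1(A_0\cap B_j(z))\quad\text{for all }z\in A\text{ and all }j .
\end{equation}
In view of the description of $\Theta_\Gamma$ by thin sets, it suffices to prove the following two claims for such a pair $A\subset A_0$.

\smallskip
\emph{Claim 1. If $\sum_{j\ge0}\Phi(a_j)$ is bounded on $A_0$, then $A$ is thin.}

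Put
$$T_j(u)=\sup_{\theta\in A\cap B_j(u)}4^j\log\big(e+1/a_{j-2}(\theta)\big),\qquad T=\sum_{j\ge0}T_j,$$
where $\sup\emptyset=0$. The functions $T_j$ are lower semicontinuous, and $T\ge T_0\ge1$. For $\theta\in A$ we have $e^{-L_j(\theta)}\le a_{j-2}(\theta)$. Since $a_{-2}$ and $a_{-1}$ are constants, (\ref{thin}) holds. It remains to check that $T$ is $\pi_2$-integrable.

Fix $j$, and let $S$ be a maximal $2^{-j}$-separated subset of $A$. The balls $B_j(z)$, $z\in S$, cover $A$, and their overlap is bounded in terms of $k$. For $z\in S$ and $\theta\in B_j(z)$,
$$B_j(\theta)\subset B_{j-1}(z)\subset B_{j-2}(\theta)\subset B_{j-3}(z).$$
By (\ref{doub}), this gives $a_{j-1}(z)\le Ca_{j-2}(\theta)$. Hence
$$T_j\le C\sum_{z\in S}4^j\log\big(e+1/a_{j-1}(z)\big)I_{B_{j-1}(z)} .$$
Integrating, with $0\cdot\infty=0$, and using (\ref{doub}) once more, we get
\begin{align*}
\int T_j\,d\pi_2&\le C\sum_{z\in S}\pi_1(B_{j-1}(z))\,\Phi(a_{j-1}(z))\\
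&\le C\sum_{z\in S}\int_{A_0\cap B_j(z)}\Phi(a_{j-2})\,d\pi_1\le C\int_{A_0}\Phi(a_{j-2})\,d\pi_1 .
\end{align*}
The sum over $j$ is finite, which proves Claim 1.

\smallskip
\emph{Claim 2. If $A_0$ is thin, then $\int_A\sum_{j\ge1}\Phi(a_j)\,d\pi_1<\infty$.}

Let $T$ and $L_j$ be as in (\ref{thin}) for $A_0$. For $u$ with $T(u)<\infty$, let $i(u)\ge0$ be the largest $i$ with $\dist(u,A)<2^{-i}$. By (\ref{eta}), it exists and $4^{i(u)}\le CT(u)$.

For all $u$ and $j$,
\begin{equation}\label{avg}
\int_{B_j(u)}\frac{d\pi_1(\theta)}{\pi_1(B_j(\theta))}\le C .
\end{equation}
Indeed, $B_j(u)$ is a union of boundedly many Borel sets of diameter less than $2^{-j}$, and each contributes at most $1$. For $\theta\in A$ and $j\ge1$, define
$$\beta_j(\theta)=\sum_{i\ge j}\frac{2^{j-i}}{\pi_1(B_{j-2}(\theta))}\int_{A_0\cap B_{j-2}(\theta)}e^{-L_{i-1}}\,d\pi_1 .$$
By Fubini's theorem, (\ref{avg}) and (\ref{thin}), we have $\sum_{j\ge1}\int_A\beta_j\,d\pi_1<\infty$.

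Let $\theta\in A$ and $u\in B_j(\theta)$, with $T(u)<\infty$. Then $i=i(u)\ge j$. Choose $z\in A\cap B_i(u)$. We have
$$B_i(z)\subset B_{j-2}(\theta)\subset B_{j-3}(z),$$
and $L_{i-1}\le4^{1-i}T(u)$ on $B_i(z)$. Keeping only the $i$th term of $\beta_j$, we obtain
$$\beta_j(\theta)\ge2^{j-i}\,\frac{\pi_1(A_0\cap B_i(z))}{\pi_1(B_{j-3}(z))}\,e^{-4^{1-i}T(u)} .$$
By (\ref{doub}), the ratio is at least $C^{-(i-j+3)}$. Therefore
$$\log^+(1/\beta_j(\theta))\le C\big(1+i(u)-j+4^{-i(u)}T(u)\big).$$
Recall that $T<\infty$ $\pi_2$-a.e. If $a_j(\theta)>0$, then (\ref{phi}) with $L=\log^+(1/\beta_j(\theta))$ gives
$$\Phi(a_j(\theta))\le\beta_j(\theta)+\frac{C4^j}{\pi_1(B_j(\theta))}\int_{B_j(\theta)}\big(1+i(u)-j+4^{-i(u)}T(u)\big)\,d\pi_2(u).$$
If $a_j(\theta)=0$, this inequality is trivial. Integrate it over $A$ and sum over $j$. By (\ref{avg}), the second terms contribute at most
$$C\int\sum_{j=1}^{i(u)}4^j\big(1+i(u)-j+4^{-i(u)}T(u)\big)\,d\pi_2(u)\le C\int\big(4^{i(u)}+T(u)\big)\,d\pi_2(u),$$
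which is finite. This proves Claim 2 and the theorem.
\end{proof}

\begin{corollary}
Let the family be regular, with $\Theta$ open in $\mathbb R^k$, and let the loss be bounded away from zero. Suppose that $\pi_2$ has a Lebesgue density bounded away from $0$ and $\infty$. Suppose also that $\pi_1$ is absolutely continuous with respect to the surface measure of an embedded $s$-dimensional $C^1$ submanifold, $0\le s\le k$. Then the problem is truncatable if and only if $k-s\le2$.
\end{corollary}

\begin{proof}
By Lebesgue's differentiation theorem, $\pi_1(B_j(\theta))$ is of exact order $2^{-js}$ for $\pi_1$-a.e.\ $\theta$. Such a point is doubling, and $a_j(\theta)$ is of exact order $2^{j(2-k+s)}$. So (\ref{ball}) holds if and only if $k-s\le2$.
\end{proof}

\begin{remark}
The logarithm in $\Phi$ cannot be dropped. Let $k=1$, let $w\equiv1$, and let $\pi_1$ be concentrated at an interior point $0$ of $\Theta$. Suppose that near $0$ the density of $\pi_2$ is proportional to
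$$\frac{|u|}{\log(1/|u|)\,(\log\log(1/|u|))^\alpha}.$$
Then $a_j(0)$ is of exact order $1/(j\log^\alpha j)$. The problem is truncatable if and only if $\alpha\le2$, whereas $\sum a_j(0)$ diverges only for $\alpha\le1$.
\end{remark}

\begin{remark}
For $w\equiv1$, Theorems \ref{t5} and \ref{t6} decide whether there is a test of power one with average level less than $1$ under $\pi_1$ and finite average sample number under $\pi_2$. By Lemma \ref{l2}(c), such a test exists exactly when the problem is not truncatable. The existence of power-one tests for general composite i.i.d.\ hypotheses, without this integrability requirement, is characterized in \cite{Ramdas}.

The first half of the proof of Lemma \ref{l3} adapts the change-of-measure idea behind Farrell's iterated-logarithm lower bound \cite{Farrell}. The second half uses the familiar device of spreading the error probability over geometrically growing sample sizes. Chen and Li \cite{ChenLi} observed, for best-arm identification, that the best way of spreading it produces an entropy term. The series (\ref{ball}) is an analogue of their gap entropy for a pair of priors.
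\end{remark}

\end{document}
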